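# The Optimal Trade-off Between False Positives and False Negatives in Adversarial Signature Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Venkataraman, Blum and Song showed that an attacker who hides each of the $n$ invariants of an exploit among $k$ look-alikes can force a deterministic signature generator to make $n\log k$ mistakes. They gave larger bounds for generators that make fewer than $n$ mistakes of one kind, and left their tightness open.

We determine the whole trade-off between the two kinds of mistakes, up to absolute constant factors, for all $n$ and $k$. Let $t\le\frac12 n\log k$. With at most $t$ false negatives, the optimal number of false positives is $\Theta((t+1)k^{n/(t+1)})$. With at most $t$ false positives, the optimal number of false negatives is
$$\Theta\big(rn\max\{(\theta k)^{1/r},\,k^{1/(r+1)}\}\big),\qquad r=\lfloor t/n\rfloor+1,\quad \theta=r-t/n .$$
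As $k\to\infty$ we also find the leading constant, throughout the first case and for $t\gg n\sqrt{\log k}$ in the second. Finally, we show that randomization can improve the trade-off by a factor of order $\sqrt{n\log k}$, although it saves at most a factor of two in total mistakes.

## 1 Introduction

A signature generator can fail in two ways. It can let an exploit through, which is a false negative, or it can block normal traffic, which is a false positive. The costs are rarely comparable. An operator will usually fix how many mistakes of one kind are tolerable, and then ask how many of the other kind must be accepted.

Venkataraman, Blum and Song [17] gave a framework for such questions. The true signature is a conjunction of $n$ attributes, and the adversary surrounds each of them with a *reflecting set* of $k$ equally plausible attributes. Their central bound is that every deterministic algorithm can be forced into $n\log k$ mistakes. As a bound on the total this cannot be raised, because the halving algorithm attains it [10]. However, it is tight only when the two kinds of mistakes are nearly balanced. They also gave two bounds for unbalanced algorithms, but both become vacuous once the smaller budget reaches $n$.

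In this work, we replace these three bounds with the optimal trade-off curve. The improvement can be large. For an algorithm allowed $n$ false positives, the bounds of [17] give fewer than $n\log k$ false negatives, and we show that the answer is $\Theta(n\sqrt k)$. For an algorithm allowed $\frac18n\log k$ mistakes of one kind, they give $\frac78 n\log k$ mistakes of the other kind. For large $k$ the answer is about $11.7\,n\log k$.

The two ends of the curve behave differently. When false negatives are scarce, conjunctions are asymptotically as hard to learn as any class of $k^n$ functions. When false positives are scarce, they can be much easier than that, and yet harder than $n$ separate reflecting sets. With $2n-1$ false positives, $n$ separate problems could be solved with $O(\sqrt k+nk^{1/3})$ false negatives, while an adversary who attacks the sets jointly forces $\Omega(\sqrt{nk})$. This joint attack is our main construction.

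Our contribution for deterministic algorithms lies in the lower bounds. The matching algorithms are a known counting strategy and a tuning of Winnow.

## 2 Definitions and Overview

We use the general adversarial model of [17, Section 4], with no additional assumptions.

### 2.1 Definitions

There are $n\ge1$ disjoint reflecting sets $C_1,\dots,C_n$, each containing $k\ge2$ attributes. The *target* is an element of $H=C_1\times\dots\times C_n$, and its coordinates are the *critical attributes*. An *instance* specifies which attributes are present. It is *malicious* if all critical attributes are present, and *non-malicious* otherwise. We may therefore view an instance as a box $X_1\times\dots\times X_n\subseteq H$, which is malicious exactly when it contains the target.

Logarithms are to base 2, and we write
$$L=\log|H|=n\log k .$$
Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript says otherwise.

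### 2.2 Overview of Learning Framework

**Learning model:** Instances arrive one at a time. The algorithm predicts a label and is then told the correct one. A labelled sequence is *consistent* if some target produces all its labels. The algorithm may use any representation and any amount of computation.

**Known bounds:** Theorems 4.1, 4.3 and 4.4 of [17] give the following lower bounds for deterministic algorithms.

- There are at least $n\lfloor\log k\rfloor$ mistakes in total. (The floor is needed when $k$ is not a power of two.)
- With a budget of $t\le n$ false positives, there are at least $(n-t)(k-1)$ false negatives.
- With a budget of $t<n$ false negatives, there are at least $k^{n/(t+1)}-1$ false positives.

For randomized algorithms, Theorem 4.2 of [17] gives half of the first bound.

## 3 Forcing Mistakes with Reflecting Sets

### 3.1 Motivation & Definitions

Our adversaries contradict every prediction. Each non-malicious label is then a false positive, and each malicious label is a false negative. The adversary's only difficulty is to remain consistent.

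**Definition:** A pair $(a,b)$ of positive integers is *forcible* if there is a rule for choosing each instance from the earlier labels with the following property. Every label sequence, stopped as soon as it has $a$ non-malicious labels or $b$ malicious labels, is consistent.

If $(a,b)$ is forcible, then every deterministic algorithm makes at least $a$ false positives or at least $b$ false negatives on some consistent sequence.

### 3.2 Splitting and Regrouping Reflecting Sets

If $d_1\cdots d_s\le k$, we can identify $[d_1]\times\dots\times[d_s]$ with a subset of one reflecting set. That set then acts as $s$ independent *virtual sets* of sizes $d_1,\dots,d_s$, because every box over the virtual sets is an instance. In particular, there is room for $n\lfloor\log k\rfloor$ virtual sets of size 2, and each yields a mistake. This recovers the first bound of [17], which we use in the form
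$$\text{total mistakes}\ \ge\ n\lfloor\log k\rfloor\ \ge\ 0.63L. \tag{1}$$

A *group* is a collection of virtual sets. A *point* of a group is a choice of one element from each of its sets, so a single point is a box.

To form groups, picture the reflecting sets as consecutive segments of length $\log k$ that cover $[0,L]$. Cut an interval $I\subseteq[0,L]$ at the segment boundaries, and turn each piece of length $\ell$ into a virtual set of size $\lfloor2^\ell\rfloor$. Non-overlapping intervals give independent groups. At most two pieces of $I$ are not whole segments, which gives two facts.

- **(G1)** The group of $I$ has at least $2^{|I|}/4$ points.
- **(G2)** If every piece has length at least $\log M$, where $M\ge1$, the group has at least $(1-1/M)^2\,2^{|I|}$ points.

## 4 Deterministic Algorithms

### 4.1 Learning Model

An algorithm is *$(a,b)$-bounded* if it makes at most $a$ false positives and at most $b$ false negatives on every consistent sequence. For an integer $t\ge0$, let $\mathrm{FP}(t)$ be the least $a$ for which a deterministic $(a,t)$-bounded algorithm exists. Let $\mathrm{FN}(t)$ be the least $b$ for which a deterministic $(t,b)$-bounded algorithm exists.

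### 4.2 Results

We state the results here and prove them in Appendix A. Our main theorem determines both functions.

**Theorem 4.1. (The Optimal Trade-off)** *Let $n\ge1$ and $k\ge2$, and let $t$ be an integer with $0\le t\le L/2$.*

*(a) Bounded false negatives:*
$$\mathrm{FP}(t)=\Theta\big((t+1)\,k^{n/(t+1)}\big).$$

*(b) Bounded false positives: with $r=\lfloor t/n\rfloor+1$ and $\theta=r-t/n\in(0,1]$,*
$$\mathrm{FN}(t)=\Theta\big(rn\max\{(\theta k)^{1/r},\ k^{1/(r+1)}\}\big).$$
*The upper bound in (b) is attained by Winnow with suitable initial weights.*

The restriction $t\le L/2$ loses nothing. A Pareto-optimal pair either has a coordinate in this range, or, by the theorem at $t=\lfloor L/2\rfloor$, has both coordinates of order $L$.

The idea behind the lower bound in (b) is the following. The adversary wants to collect $r$ false positives for each reflecting set. If it attacks the sets separately, the algorithm can defend a few of them cheaply, at the cost of false negatives on those sets alone. Our adversary lets a defended set take over false positives that were already collected for another set, and then collects replacements there. To stop this, the algorithm must pay for defending half of all the sets.

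We next turn to the leading constant. Define
$$B(t)=\max\Big\{a\in\mathbb Z_{\ge0}:\ \binom{a+t+1}{t+1}\le k^n\Big\}.$$
The counting strategy of Helmbold, Littlestone and Long [8] works for any class of $k^n$ functions, and gives $\mathrm{FP}(t),\mathrm{FN}(t)\le B(t)$. Our adversary can present only boxes, but it can often match this bound.

**Theorem 4.2. (Leading Constants)** *Let $k\to\infty$, and let $n\ge1$ and $0\le t\le L/2$ depend on $k$ arbitrarily.*

*(a) $\mathrm{FP}(t)=(1+o(1))B(t)$.*

*(b) If $t/(n\sqrt{\log k})\to\infty$, then $\mathrm{FN}(t)=(1+o(1))B(t)$.*

The scale $n\sqrt{\log k}$ in (b) is the right one. If $n\ge2$ and $t=cn$ for an integer $1\le c=o(\sqrt{\log k})$, then Theorem 4.1 gives
$$B(t)/\mathrm{FN}(t)=\Omega\big(k^{1/(2(c+1)^2)}\big)\to\infty .$$

When both budgets are proportional to $L$, the trade-off has a closed form. Let
$$\Phi(x,y)=x\log\frac{x+y}{x}+y\log\frac{x+y}{y}.$$

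**Theorem 4.3. (Comparable Budgets)** *Fix $x,y>0$. For all sufficiently large $k$ and all $n$, a deterministic $(xL,yL)$-bounded algorithm exists if $\Phi(x,y)>1$, and none exists if $\Phi(x,y)<1$.*

In these units, the main bound of [17] says that $x+y\ge1$. We have $\Phi(x,y)\le x+y$, with equality only at $x=y$. The earlier bound is thus the tangent to the true curve at its midpoint.

### 4.3 Practical Implications

**Comparison to Earlier Bounds.** The table gives the number of false negatives that can be forced, for large $k$.

| False positives allowed | Lower bound of [17] | Optimal value |
|---|---|---|
| $t<n$ | $\max\{(n-t)(k-1),\ \approx L\}$ | $\Theta((n-t)k+n\sqrt k)$ |
| $n$ | $\approx L$ | $\Theta(n\sqrt k)$ |
| $2n-1$ | $\approx L$ | $\Theta(\sqrt{nk}+nk^{1/3})$ |
| $cn$, for a fixed integer $c\ge1$ | $\approx L$ | $\Theta(cn\,k^{1/(c+1)})$ |
| $L/8$ | $\approx0.875L$ | $\approx11.7L$ |
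| $L/4$ | $\approx0.75L$ | $\approx1.35L$ |

**Discussion.** Tolerating a constant number of false positives per invariant does not neutralize padding: the number of missed exploits remains polynomial in $k$. Such a budget is also best granted in multiples of $n$, since for fixed $n$ the exponent of $k$ drops only at those values. A budget of false negatives behaves differently, and each additional unit lowers the exponent.

## 5 Randomized Algorithms

### 5.1 Learning Model

A randomized algorithm is $(a,b)$-bounded if, on every fixed consistent sequence, its expected numbers of false positives and false negatives are at most $a$ and $b$. Budgets may now be real numbers. We write $\mathrm{FP}_{\rm r}$ and $\mathrm{FN}_{\rm r}$ for the infima that correspond to $\mathrm{FP}$ and $\mathrm{FN}$. The adversary never sees the algorithm's random choices.

### 5.2 Results

For real $\tau\ge0$, define
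$$G_N(\tau)=\max\{(i-\tau)N^{1/i}:\ i\in\mathbb Z,\ \tau<i\le2\tau+1\}.$$
If $N\ge2$ and $\tau\le\frac14\log N$ is an integer, then
$$G_N(\tau)=\Theta\Big(\Big(1+\frac{(\tau+1)^2}{\log N}\Big)N^{1/(\tau+1)}\Big). \tag{2}$$
Appendix B proves (2) and the next theorem.

**Theorem 5.1. (Randomized Algorithms)** *Let $n\ge1$ and $k\ge2$.*

*(a) For $0\le\tau\le L/4$, we have $\mathrm{FP}_{\rm r}(\tau)=\Theta(G_{k^n}(\tau))$.*

*(b) For $0\le\tau\le\frac14\log k$, with $r=\lfloor\tau\rfloor+1$ and $\theta=r-\tau$,*
$$\Omega\big(\theta^{1/r}\,nG_k(\tau)\big)\ \le\ \mathrm{FN}_{\rm r}(\tau n)\ \le\ 4nG_k(\tau).$$

Part (b) is tight whenever $\theta\ge2^{-r}$, and in particular when the budget is a multiple of $n$. For budgets just below a multiple of $n$, a gap of $\theta^{-1/r}$ remains, which we have not closed.

### 5.3 Practical Implications

Compare (2) with Theorem 4.1(a). At an integer budget of $t\le L/4$ false negatives, randomization reduces the false positives by a factor of $\Theta(\min\{t+1,\ L/(t+1)\})$. This factor reaches $\Theta(\sqrt{n\log k})$ when $t\approx\sqrt L$. An operator who accepts guarantees in expectation can therefore gain substantially, although the factor $k^{n/(t+1)}$ remains.

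## 6 Related Work

The closest work is that of Venkataraman, Blum and Song [17], whose model we use. It abstracts attacks on particular systems [11, 12], and builds on bounds of Littlestone [10] and Angluin [1]. That paper also studies a model with a gap between normal and malicious traffic, which we do not consider.

Helmbold, Littlestone and Long [8, 9] developed the theory of counting the two kinds of mistakes separately. They gave optimal general-purpose algorithms and the binomial bound for finite classes, and applied the theory to learning conjunctions and other classes from one-sided feedback. Balcan et al. [3] recently characterized the deterministic trade-off by a variant of the Littlestone dimension, and computed it for several classes of verifiers. Similar trade-offs arise between mistakes and abstentions [4, 14, 19]. The general characterizations reduce the question to constructing optimal mistake trees for the class at hand, which is the task we carry out. We know of no earlier bounds for reflecting sets that are tight across all budgets.

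Winnow and the style of its analysis are due to Littlestone [10], and a randomized Winnow was introduced by Auer and Warmuth [2]. Optimal randomized bounds on the total number of mistakes are studied by Filmus et al. [6].

Our constructions borrow several ideas. Lemma A.2 uses Tunstall's parsing tree [16]. Lemma A.4 fills each bin from its own source and one other, as in Walker's alias method [18], and chooses the second source through a disperser [13, 15]. Writing a set as a union of few members of a small family is the subject of [5, 7].

## 7 Conclusion

We have determined, up to absolute constants, which combinations of false positives and false negatives a deterministic signature generator can guarantee against reflecting sets. On much of the curve we have also found the leading constant. Two questions remain: the leading constant when $O(n\sqrt{\log k})$ false positives are allowed, and the factor $\theta^{1/r}$ in Theorem 5.1(b).

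## A Proofs for Section 4

We begin with three lemmas that the proofs share. When we describe an instance on only some of the sets, all attributes of the other sets are present. The first lemma is known [8], and we include its short proof.

**Lemma A.1. (Counting)** *If $a,b\ge1$ and $k^n<\binom{a+b}{a}$, then a deterministic $(a-1,b-1)$-bounded algorithm exists.*

*Proof.* Let $V$ be the set of targets consistent so far. We maintain $|V|<\binom{a+b}{a}$, lowering $a$ by one at each false positive and $b$ by one at each false negative. Given a box $X$, Pascal's rule shows that
$$|V\setminus X|<\binom{a-1+b}{a-1}\qquad\text{or}\qquad|V\cap X|<\binom{a+b-1}{a}.$$
Predict malicious in the first case, and non-malicious otherwise. This preserves the invariant. Since $V$ is never empty, neither $a$ nor $b$ reaches 0. □

**Lemma A.2. (Biased Splitting)** *With $m$ sets of size $K$, the pair $(a,b)$ is forcible whenever*
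$$\Phi(a,b)\le m\log\frac{K\min(a,b)}{a+b}.$$

*Proof.* Let $p=a/(a+b)$ and $q=\min(p,1-p)$. The hypothesis implies $Kq>1$. Give a label sequence a weight, with a factor $p$ for each non-malicious label and a factor $1-p$ for each malicious label.

Consider the binary tree whose internal nodes are the sequences of weight at least $1/(Kq)$. Its leaves have weights in $[1/K,\,1/(Kq))$ that sum to 1, so there are at most $K$ leaves. Assign them distinct attributes of one set. At each internal node, present exactly the attributes that lie below its malicious child. Every path is consistent with the attribute at its leaf.

Do this on the $m$ sets in turn. The full label sequence has weight less than $(Kq)^{-m}\le2^{-\Phi(a,b)}=p^a(1-p)^b$. It therefore has at least $a$ non-malicious labels or at least $b$ malicious labels. □

**Lemma A.3. (Amplification)** *Suppose that $(a,b)$ is forcible using some of the virtual sets, and that the others contain $b$ disjoint groups with at least $D$ points each. Then $(Da,b)$ is forcible.*

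*Proof.* Simulate the rule for $(a,b)$. Suppose that it asks for the box $X$ after $j-1$ malicious labels. Take distinct points $p_1,\dots,p_D$ of group $j$, and present $X\times\{p_1\},\,X\times\{p_2\},\dots$ in order. If one of them is labelled malicious, stop this batch and report "malicious" to the rule. If all $D$ are labelled non-malicious, report "non-malicious". When the simulation ends, there have been $b$ malicious labels or at least $Da$ non-malicious labels.

For consistency, take a target consistent with the reports. Extend it to group $j$ by the point that was labelled malicious there, or arbitrarily if there is none. In a batch reported non-malicious, the target lies outside $X$. In a batch reported malicious, it lies in the last box and in none of the earlier ones. □

### A.1 Proof for Theorem 4.1(a)

*Proof.* Let $b=t+1$ and $y=k^{n/b}$. Since $\binom{a+b}{b}\ge((a+b)/b)^b$, Lemma A.1 gives $\mathrm{FP}(t)\le B(t)\le by$.

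For the lower bound, suppose first that $y\ge256$, and let $D=\lfloor y/256\rfloor\ge y/512$. Take $2b$ intervals of length 3 and $b$ intervals of length $\log(4D)$. Their total length is $b\log(256D)\le L$, so they fit in $[0,L]$. By (G1), they give $2b$ groups with at least two points and $b$ groups with at least $D$ points.

If we present one point from each of the first $2b$ groups in turn, every label sequence is consistent. Hence $(b,b)$ is forcible on those groups. By Lemma A.3, $(Db,b)$ is forcible, and so $\mathrm{FP}(t)\ge by/512$.

If $y<256$, then $b\le1.5L$ gives $by<384L$. By (1), $\mathrm{FP}(t)\ge0.63L-t\ge0.13L\ge by/3000$. □

### A.2 Proof for Theorem 4.1(b)

The lower bound rests on the following construction.

**Lemma A.4. (Joint Attack)** *Let $r,w\ge1$ and $1\le u\le n$ be integers. Put $v=\lceil u/r\rceil$ and $d=\lceil2n/v\rceil$, and suppose that*
$$d\sum_{j=0}^{r}\binom{2w}{j}\le k .$$
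*Then for every deterministic algorithm there is a consistent sequence on which it makes more than $rn-u$ false positives, or more than $nw/2$ mistakes in total.*

*Proof.* **Partner lists.** There are nonempty lists $\Gamma(1),\dots,\Gamma(n)\subseteq[n]$, each of size at most $d$, such that any $v$ of them together contain more than $n/2$ indices. To see this, choose $d$ entries for each list independently and uniformly. A given set of $v$ lists lies inside a given set of at most $n/2$ indices with probability at most $2^{-vd}\le4^{-n}$. There are fewer than $4^n$ such pairs of sets, so some choice avoids them all.

**Instances.** Take disjoint sets $W_1,\dots,W_n$ of $w$ symbols each, called *probes*. Define
$$\mathcal F_i=\{A:\ |A|\le r,\ \ A\subseteq W_i\cup W_j\text{ for some }j\in\Gamma(i)\}.$$
By hypothesis $|\mathcal F_i|\le k$. Name each attribute of $C_i$ by a member of $\mathcal F_i$, using every member at least once. A probe $p$ stands for the instance in which an attribute is absent exactly when its name contains $p$. A target with names $A_1,\dots,A_n$ thus labels $p$ non-malicious exactly when $p\in\bigcup_iA_i$.

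The adversary presents each probe at most once and contradicts every prediction. Let $S$ be the set of probes that have produced false positives. The labels are consistent as long as
$$S\text{ is the disjoint union of sets }A_1\in\mathcal F_1,\ \dots,\ A_n\in\mathcal F_n. \tag{3}$$
The adversary maintains such a partition, starting from empty sets.

**Strategy.** To *fill* an index $j$, present unused probes of $W_j$ one at a time, and add each false positive to $A_j$. Stop when $|A_j|=r$ or $W_j$ runs out. Call $j$ *spent* if $W_j$ has run out, and *short* if $|A_j|<r$.

First fill every index. At this point (3) holds, and so do the following two properties.

1. If $j$ is not spent, then $|A_j|=r$ and $A_j\subseteq W_j$.
2. If $j$ is short, then $j$ is spent and $A_j\subseteq W_j$.

Now repeat the following step for as long as possible. Choose a short index $i$ and an index $j\in\Gamma(i)$ that is not spent. Move $r-|A_i|$ probes from $A_j$ to $A_i$, and then fill $j$ again.

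We check that a step preserves (3) and both properties. We have $j\ne i$, because $i$ is spent. After the move, $|A_i|=r$ and $A_i\subseteq W_i\cup W_j$, so $A_i\in\mathcal F_i$. The index $i$ is now spent and not short, so neither property constrains it. The set $A_j$ stays inside $W_j$, and it returns to size $r$ unless $j$ becomes spent. Each step presents a new probe, so the process ends.

**Counting.** Suppose that $|S|\le rn-u$ at the end. Then $\sum_i(r-|A_i|)\ge u$, so at least $v$ indices are short. Since no step is possible, every index on their lists is spent. Hence more than $n/2$ indices are spent, and each accounts for $w$ mistakes. □

*Proof of the lower bound.* We claim that for all integers $r\ge1$ and $1\le u\le n$,
$$\mathrm{FN}(rn-u)\ \ge\ rnx/66\qquad\text{whenever } x:=(uk/n)^{1/r}\ge100. \tag{4}$$
Take $w=\lfloor rx/(6e)\rfloor\ge r$. Then
$$\sum_{j\le r}\binom{2w}{j}\le\Big(\frac{2ew}{r}\Big)^r\le\frac{uk}{3^rn}\qquad\text{and}\qquad d\le\frac{2rn}{u}+1\le\frac{3^rn}{u},$$
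so Lemma A.4 applies. An algorithm with at most $rn-u$ false positives can therefore be forced to make at least
$$nw/2-rn\ \ge\ rn\,(x/33-3/2)\ \ge\ rnx/66$$
false negatives. This proves (4).

Now let $r$ and $\theta$ be as in the theorem. Put $u=\theta n=rn-t$ and $\alpha=\max\{(\theta k)^{1/r},k^{1/(r+1)}\}$.

Suppose that $\alpha\ge100$. If the first term attains the maximum, apply (4) to $(r,u)$. Otherwise apply it to $(r+1,n)$, and use $\mathrm{FN}(t)\ge\mathrm{FN}(rn)$. In both cases $\mathrm{FN}(t)\ge rn\alpha/66$.

If $\alpha<100$, then $rn\le t+n\le1.5L$ gives $rn\alpha<150L$. By (1), $\mathrm{FN}(t)\ge0.13L\ge rn\alpha/1200$. □

*Proof of the upper bound.* Keep $u$ and $\alpha>1$ as above. Give weight $\alpha^{-(r-1)}$ to every attribute of $C_1,\dots,C_u$, and weight $\alpha^{-r}$ to every other attribute. Predict malicious exactly when the absent attributes have total weight less than 1. After a false positive, multiply their weights by $\alpha$. After a false negative, set their weights to 0.

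A critical attribute is never set to 0. At each false positive, some critical attribute is absent. Its weight is then a negative integer power of $\alpha$, and the exponent rises by one. The number of false positives is therefore at most $u(r-1)+(n-u)r=t$.

The initial total weight is at most $\theta nk\alpha^{1-r}+nk\alpha^{-r}\le2n\alpha$. A false positive adds less than $\alpha$, and a false negative removes at least 1. Hence there are at most $(2n+t)\alpha\le3rn\alpha$ false negatives. □

### A.3 Proof for Theorem 4.2

*Proof.* The upper bounds follow from Lemma A.1. For the lower bounds we use the standard estimate
$$\Phi(a,b)-\log(a+b+1)\ \le\ \log\binom{a+b}{a}\ \le\ \Phi(a,b). \tag{5}$$

Let $b=t+1$, $a=B(t)$ and $R=(a+b)/b$. Since $\binom{\lfloor L\rfloor}{b}\le2^L$, we have $a\ge\lfloor L\rfloor-b\ge b/2$ once $L\ge10$. The definition of $B(t)$ gives $R^b\le2^L<(e(R+1))^b$, that is,
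$$\log R\le L/b<\log(e(R+1)). \tag{6}$$

By passing to subsequences, we may assume that either $b/(n\sqrt{\log k})\to\infty$ or $b=O(n\sqrt{\log k})$. In the latter case $R\to\infty$ by (6). It is therefore enough to prove both parts in Case 1 below, and part (a) in Case 2.

**Case 1: $b/(n\sqrt{\log k})\to\infty$.** Here $n=o(b)$, and (6) gives $n\log R\le n^2\log k/b=o(b)$.

Fix $0<\varepsilon<1/4$, and let $a'=\lfloor(1-\varepsilon)a\rfloor$, which is eventually at least $b/4$. The derivative of $\Phi$ in its first argument is $\log(1+b/a)$, which decreases in $a$. Also $a\log(1+b/a)\ge b/2$, because $a\ge b/2$. Together with (5), this gives
$$\Phi(a',b)\ \le\ \Phi(a,b)-\varepsilon b/2\ \le\ L+\log(Rb+1)-\varepsilon b/2\ =\ L-\varepsilon b/2+o(b).$$
On the other hand,
$$n\log\frac{a'+b}{\min(a',b)}\le n\log\max(R,5)=o(b).$$
By Lemma A.2 with $m=n$ and $K=k$, both $(a',b)$ and $(b,a')$ are eventually forcible. Thus $\mathrm{FP}(t)$ and $\mathrm{FN}(t)$ are both at least $a'$. Now let $\varepsilon\to0$.

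**Case 2: $R\to\infty$.** Fix an integer $M\ge2$. We force $(Mb,b)$ on small virtual sets and then amplify, keeping all rounding losses small.

*The base sets.* We claim that $(Mb,b)$ is forcible on virtual sets that each have size $O_M(1)$, and whose sizes have logarithms summing to at most
$$\log\binom{Mb+b}{b}+\frac bM. \tag{7}$$
Let $\varphi=\Phi(M,1)$, so that $\Phi(Mb,b)=b\varphi$. Choose an integer $K>M+1$, depending only on $M$, with
$$\frac{\varphi\log K}{\log(K/(M+1))}\le\varphi+\frac1{2M}.$$
By Lemma A.2, $m=\lceil b\varphi/\log(K/(M+1))\rceil$ sets of size $K$ suffice, and $m\log K\le b\varphi+b/(2M)+\log K$. By (5), this is at most (7) when $b$ exceeds some $b_0(M)$.

For $b\le b_0(M)$, use a single set of size $\binom{Mb+b}{b}$. It has one attribute for each stopped label sequence, and we present instances along this tree as in Lemma A.2. This proves the claim.

*The space available.* Let
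$$E=\frac{2^{-2/M}\,a}{(M+1)b},$$
which tends to infinity. We have $\binom{Mb+b}{b}\le((M+1)b)^b/b!$ and $a^b/b!\le\binom{a+b}{b}\le2^L$. Hence
$$b\log E+\log\binom{Mb+b}{b}+\frac bM\ \le\ L-\frac bM. \tag{8}$$
From now on, let $k$ be so large that $k\ge M^4$ and $E\ge M^3$.

*The groups.* Call a position *good* if its distance from every multiple of $\log k$ is at least $\log M$. If $z$ is not good, then $z-2\log M$ is good, because $k\ge M^4$.

Put $z_0=0$. For $j=1,\dots,b$, let $z_j=z_{j-1}+\log E$ if this position is good. Otherwise let $z_j=z_{j-1}+\log E-2\log M$, and give index $j$ an extra virtual set of size $M^2$.

Group $j$ consists of the group of $[z_{j-1},z_j]$ and its extra set, if it has one. Every piece of this interval has length at least $\log M$. By (G2), group $j$ has at least $D=\lfloor(1-1/M)^2E\rfloor$ points.

*Placing the small sets.* It remains to place the base sets and the extra sets. A set of size $s$ needs length $\log s$ within a single segment. Each of these lengths is $O_M(1)$, and their sum is $O_M(b)$.

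Lay them out leftwards from $L$, moving to the next segment whenever the next set does not fit. Each move wastes length $O_M(1)$, and happens only after length $\log k-O_M(1)$ of the current segment has been used. The total waste is therefore $O_M(b/\log k)$, which is eventually less than $b/M$.

The $b$ intervals and the extra sets have total length exactly $b\log E$. By (7) and (8), everything fits in $[0,L]$ without overlap.

Lemma A.3 now shows that $(DMb,b)$ is forcible. Thus
$$\mathrm{FP}(t)\ \ge\ DMb\ \ge\ (1-o(1))\Big(1-\frac1M\Big)^2\,2^{-2/M}\,\frac{M}{M+1}\;a .$$
Letting $M\to\infty$ completes the proof. □

### A.4 Proof for Theorem 4.3

*Proof.* Let $a=\lfloor xL\rfloor+1$ and $b=\lfloor yL\rfloor+1$. Since $\Phi$ is continuous and homogeneous, $\Phi(a,b)=(\Phi(x,y)+o(1))L$ as $k\to\infty$, uniformly in $n$.

If $\Phi(x,y)>1$, then (5) gives $\binom{a+b}{a}>k^n$ for large $k$, and Lemma A.1 provides the algorithm.

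If $\Phi(x,y)<1$, note that $n\log\frac{a+b}{\min(a,b)}=O_{x,y}(n)=o(L)$. Lemma A.2 then shows that $(a,b)$ is forcible for large $k$. □

## B Proofs for Section 5

### B.1 Proof for Theorem 5.1: Upper Bounds

*Proof.* We start with (b), for any $\tau\ge0$. Let $G=G_k(\tau)$, $s=\lfloor2\tau+1\rfloor$ and $\beta=2G/r$. Then $r\le s\le2r$ and $s-\tau>s/2$. It follows that
$$\beta\ge k^{1/s}\qquad\text{and}\qquad\beta\ge(1-\tau/i)\,k^{1/i}\ \text{ for every integer } i\ge1. \tag{9}$$
The first inequality comes from the term $i=s$ in the definition of $G$. The second is trivial for $i\le\tau$, follows from the definition of $G$ for $r\le i\le s$, and follows from the first for $i>s$.

**Algorithm.** Give every attribute weight $\beta/k$. Let $Q$ be the total weight of the attributes absent from the current instance. Predict non-malicious with probability $\min(1,Q)$. Then update as follows, regardless of the prediction.

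- If the instance is malicious, set the weights of the absent attributes to 0.
- If it is non-malicious and $Q<1$, *promote* the absent attributes by multiplying their weights by $\beta/Q$.

Critical attributes always have positive weight. Every promotion round promotes at least one of them, so $Q>0$ in such a round. Afterwards, the promoted attributes have total weight exactly $\beta$.

**False negatives.** Just before its $i$th promotion, a critical attribute has weight at least $\beta^i/k$ and less than 1. By (9), $i<s$. So there are at most $n(s-1)$ promotion rounds, and each adds weight at most $\beta$.

The initial total weight is $n\beta$. On a malicious instance, the probability of a mistake is at most the weight removed. The expected number of false negatives is thus at most $ns\beta\le4nG$.

**False positives.** Their expected number is the sum of $1-Q$ over the promotion rounds. Suppose that a critical attribute is promoted in $i\ge1$ rounds, with values $Q_1,\dots,Q_i$. Its final weight is at most $\beta$, so $Q_1\cdots Q_i\ge\beta^i/k$. By the AM-GM inequality and (9),
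$$Q_1+\dots+Q_i\ \ge\ i\beta k^{-1/i}\ \ge\ i-\tau .$$
These rounds therefore contribute at most $\tau$. Summing over the critical attributes gives at most $\tau n$.

For (a), treat $H$ as a single reflecting set of size $k^n$. Declare $h\in H$ absent from an instance when $h$ labels that instance malicious, and exchange the names of the two labels. The algorithm above then gives $\mathrm{FP}_{\rm r}(\tau)\le4G_{k^n}(\tau)$. □

### B.2 Proof for Theorem 5.1: Lower Bounds

*Proof.* We use the standard device of rounding prediction probabilities, with an uneven threshold. Take a randomized $(a,b)$-bounded algorithm, and let $0<\xi<1$. Given the labelled history and the current instance, consider the probability, over all of the algorithm's random choices, that it predicts non-malicious. Predict non-malicious exactly when this probability is at least $\xi$.

The resulting deterministic algorithm is $(a/(1-\xi),\,b/\xi)$-bounded. Using the threshold $1-\xi$ instead gives one that is $(a/\xi,\,b/(1-\xi))$-bounded.

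Fix an integer $i$ with $\tau<i\le2\tau+1$, and let $\xi=(i-\tau)/(2i)$. Then
$$\frac{\tau}{1-\xi}=i-\frac{i(i-\tau)}{i+\tau}\le i-\frac{i-\tau}{2}. \tag{10}$$

**Part (a).** Consider a randomized $(a,\tau)$-bounded algorithm. By (10), rounding gives a deterministic algorithm with at most $a/\xi$ false positives and at most $i-1$ false negatives. Since $i-1\le2\tau\le L/2$, Theorem 4.1(a) gives
$$a\ge\xi\,\mathrm{FP}(i-1)=\Omega\big((i-\tau)k^{n/i}\big).$$
Now maximize over $i$.

**Part (b).** Consider a randomized $(\tau n,b)$-bounded algorithm. Let
$$u=\big\lceil n\min\{1,(i-\tau)/2\}\big\rceil\qquad\text{and}\qquad x=(uk/n)^{1/i}.$$
Since $i\ge r$ and $u/n\ge\theta/2$, we have $x\ge\theta^{1/r}k^{1/i}/2$. It therefore suffices to show that $b=\Omega(n(i-\tau)x)$.

Suppose that $x\ge100$. By (10), rounding gives a deterministic $(in-u,\,b/\xi)$-bounded algorithm. By (4),
$$b\ge\xi\,inx/66=n(i-\tau)x/132 .$$

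Suppose instead that $x<100$. Then $n(i-\tau)x\le100n(\tau+1)\le125L$. Rounding at threshold $1/2$ and applying (1) gives $2\tau n+2b\ge0.63L$. Since $\tau n\le L/4$, we get $b\ge0.06L$, which suffices. □

### B.3 Proof for Equation (2)

*Proof.* Let $\ell=\log N$ and $r=\tau+1$. Write $i=r+v$, where $0\le v\le\tau$. The corresponding term of $G_N(\tau)$ is
$$N^{1/r}\,(v+1)\,2^{-v\ell/(r(r+v))}.$$
Since $r+v\le2r$, this is at most $N^{1/r}(v+1)2^{-v\ell/(2r^2)}=O\big((1+r^2/\ell)N^{1/r}\big)$.

For the lower bound, take $v=\min\{\tau,\lfloor r^2/\ell\rfloor\}$. The last factor of the term is then at least $1/2$. Since $r\le5\ell/4$, we also have $v+1\ge\max\{1,\frac45r^2/\ell\}$. □
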